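# Divide-and-conquer sequential Monte Carlo with too few particles: information projections and optimal tunings

Claude

*Autonomous unpublished manuscript*

**Abstract.** When its intermediate distributions are the marginals of the target, sequential Monte Carlo (SMC) returns the normalizing constant exactly. Its divide-and-conquer extension (DaC-SMC) does not, although the same choice makes the asymptotic variance vanish. We ask which choice is best for a given number of particles. The answer is to use the marginals of a surrogate whose branches are only as dependent as the particles can afford. For arbitrary targets, we determine the largest fraction of the normalizing constant that any tuning recovers, up to constants and a change in the particle numbers that is polynomial in the size of the tree. For high-dimensional product models with exponentially many particles, we find exactly what the algorithm computes: the last of a nested sequence of information projections. The optimal tuning interpolates between mean-field variational inference and the target's marginals, and its error exponent can be exponentially smaller than theirs. We also show that squaring the number of particles can turn a consistent estimate into an exponentially inaccurate one, and that DaC-SMC can fail where its SMC analogue succeeds.

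**Keywords:** interacting particle systems, product-form estimators, information projection, total correlation, variational inference.

## 1. Introduction

The DaC-SMC algorithm [19] arranges the variables of a model on a tree, approximates the branches independently, and merges the approximations on its way to the root. Because different processors can handle different branches, it has been used for parallel smoothing [9] and for combining posterior distributions [7, 20]. Its performance depends on the auxiliary distributions and proposal kernels that the user assigns to the nodes. We call this assignment a *tuning*.

Kuntz, Crucinio and Johansen [17] proved a central limit theorem for the algorithm and used it to identify an optimal tuning: give each node the corresponding marginal of the target. The asymptotic variance of the normalizing constant estimate is then zero. They also noticed a difference with SMC. On a line, this *marginal tuning* is exact for every number of particles [15], so nothing can improve on it. On a tree, it is generally not exact. This raises a question with no counterpart for SMC: *for a given number of particles, is the marginal tuning still the best one and, if not, what is?*

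This paper answers that question. The estimate $Z^N$ of the normalizing constant $Z$ is unbiased, so it rarely exceeds $Z$ by a large factor. We therefore rank tunings by how much of $Z$ they typically recover.

The answer rests on one observation. Particles on separate branches are independent, and choosing one out of $N$ creates at most $\log N$ nats of dependence. Whatever the tuning, the algorithm thus samples from a distribution whose branches have limited dependence. The best one can do is to find the distribution of this kind that is closest to the target, and to use *its* marginals. With one particle per node, this is mean-field variational inference. With enough particles, the surrogate is the target itself.

To compare tunings, we also need to know what a poorly tuned algorithm does. In high dimension this can be worked out exactly, and it reveals a feedback effect. Mass that a node fails to discover does not compete in its resampling step, which helps the particles that are present. As a result, more particles do not always give a better estimate.

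### 1.1. Relation to the literature and contributions

The closest work is [17, Sections 4.2–4.3], which treats a fixed model as $N\to\infty$. Marginals were also proposed as intermediate targets in [13]. Existing finite-sample results for DaC-SMC [9, 17] and SMC [6, 22] are upper bounds on the error. For importance sampling, the sample size at which the method starts to work was found in [8], and its collapse in high dimension is studied in [2, 11]. Tuning by maximizing $\mathbb E[\log Z^N]$ comes from variational inference [1, 5, 21, 23].

Several ideas come from other fields. For a single node, our limit formula is that of the random energy model [12], and entropy constraints on marginals appear in its generalizations [3, 4]. Constraints indexed by subsets of independent codebooks are familiar from the multivariate covering lemma [14]. For two leaves, our optimal exponent is the error-exponent function for testing against independence [18]. None of these models involves resampling.

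Our contributions are as follows.

- *The best tuning for an arbitrary target.* We bound $\mathbb E[\log Z^N]$ over all tunings by a variational problem (Theorem 1). We then give two-sided bounds on the best achievable $Z^N/Z$, with no moment or mixing assumptions (Theorem 2).
- *Exact high-dimensional limits.* For every tree and every product tuning, we find the exponential rate of $Z^N/Z$ and the limit of the normalized estimates (Theorem 3). To our knowledge, this is new even for standard SMC.
- *Optimal tunings.* We optimize that rate and show that Theorem 1 is asymptotically sharp (Theorem 4). In a Gaussian example, we find the optimum in closed form and prove that the marginal tuning misses it (Theorem 5).
- *Comparison with SMC.* We show that the variance ordering in [17, Theorem 9] does not carry over to accuracy at finite $N$, and that accuracy is not monotone in $N$ (Theorem 6).

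### 1.2. Paper structure

Section 2 recalls the facts about relative entropy that we need, and Section 3 describes the algorithm. Section 4 states the results, outlines the proofs (Section 4.1), studies optimal tunings (Section 4.2), and compares DaC-SMC with SMC (Section 4.3). Section 5 is a discussion. The proofs are in Appendices A–F.

## 2. Background: total correlation and information projections

We write $D(Q\|P)$ for relative entropy. It is convex in $Q$, lower semicontinuous in total variation, and at most $\log C$ if $Q\le CP$. If $Q$ is a distribution on a product space with marginals $Q^1,\dots,Q^k$, then, for any distributions $\lambda_1,\dots,\lambda_k$,

$$D\Big(Q\,\Big\|\prod_i\lambda_i\Big)=D\Big(Q\,\Big\|\prod_iQ^i\Big)+\sum_iD(Q^i\|\lambda_i).\tag{1}$$

The first term on the right is the *total correlation* of $Q$.

We also use Csiszár's theorem [10, Theorems 2.1–2.2]. Let $\mathcal K$ be a convex set of distributions that is closed in total variation, and suppose that $\inf_{Q\in\mathcal K}D(Q\|P)<\infty$. Then the infimum is attained by a unique $Q^*$, the *information projection* of $P$ onto $\mathcal K$, and

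$$D(Q\|P)\ge D(Q\|Q^*)+D(Q^*\|P)\quad\forall Q\in\mathcal K.\tag{2}$$

## 3. The divide-and-conquer sequential Monte Carlo algorithm

### 3.1. Problem definition

Let $\mathbb T$ be a tree with $n$ nodes and root $\mathfrak r$. We write $\mathcal C_u$ for the children of $u$, and $\mathbb T_u$ for the subtree rooted at $u$. Each node $v$ carries a standard Borel space $E_v$, possibly a single point, and a $\sigma$-finite reference measure $m_v$. Let $\boldsymbol E_u$ and $\boldsymbol m_u$ be their products over $\mathbb T_u$. We call the variables in $\boldsymbol E_u$ the *block* of $u$, and we identify measures with their densities.

The target is $\rho=Z\mu$, where $\mu$ is a positive probability density on $\boldsymbol E_{\mathfrak r}$. A *tuning* is a family $\pi=(\pi_v)_{v\in\mathbb T}$ of positive probability densities on the spaces $\boldsymbol E_v$. Node $v$ uses $N_v\ge1$ particles, and $\boldsymbol N=(N_v)_{v\in\mathbb T}$.

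**Notation.** An *antichain* is a set of nodes none of which descends from another. Throughout, $A$ denotes an antichain, nonempty unless we say otherwise. A subscript $A$ denotes a product over $v\in A$, as in $\boldsymbol E_A$, $\pi_A$ and $N_A$. We write $Q^v$ and $Q^A$ for the marginals of $Q$ on $\boldsymbol E_v$ and $\boldsymbol E_A$, and set

$$\mathrm{TC}_A(Q):=D\Big(Q^A\,\Big\|\prod_{v\in A}Q^v\Big).$$

The marginal tuning is $\pi_v=\mu^v$.

### 3.2. The algorithm

For each node $u$, from the leaves to the root, do the following.

1. *Product:* set $\bar\xi_u:=m_u\times\prod_{v\in\mathcal C_u}\xi_v$.
2. *Correct:* compute $\mathcal Z_u:=\bar\xi_u(\pi_u)$.
3. *Resample and mutate:* draw $X_u^1,\dots,X_u^{N_u}$ independently from $\pi_u\bar\xi_u/\mathcal Z_u$.
4. *Return:* $\displaystyle\xi_u:=\frac{\mathcal Z_u}{N_u\,\pi_u}S_u$, where $S_u:=\sum_{i}\delta_{X_u^i}$.

The estimates of $Z$ and $\mu$ are $Z^N:=\xi_{\mathfrak r}(\rho)$ and $\mu^N:=\rho\,\xi_{\mathfrak r}/Z^N$.

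This is [17, Algorithm 4] with node-dependent sample sizes. The auxiliary measure at $u$ is the marginal of $\pi_u$ on the children's blocks, the proposal kernel is the corresponding conditional distribution, and the measure $\gamma_u^N$ of [17] is $\pi_u\xi_u$. Step 1 is the product-form estimator of [16]. If $\mathbb T$ is a line, we recover auxiliary SMC (ASMC).

Runs on disjoint subtrees are independent, and the conditional mean of $\xi_u$ given $\bar\xi_u$ is $\bar\xi_u$. By induction,

$$\mathbb E[\xi_u]=\mathbb E[\bar\xi_u]=\boldsymbol m_u,\qquad \mathbb E[\mathcal Z_u]=1,\qquad\mathbb E[Z^N]=Z.\tag{3}$$

## 4. Theoretical characterization

Given nonnegative *rates* $\boldsymbol R=(R_v)_{v\in\mathbb T}$, consider the constraints

$$\mathrm{TC}_A(Q)\le\sum_{v\in A}R_v\quad\text{for every antichain }A,\tag{4}$$

and define

$$F^*(\boldsymbol R):=\inf\{D(Q\|\mu):Q\text{ is a positive probability density satisfying (4)}\}.$$

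**Theorem 1** (Variational ceiling). *For every target, tuning and $\boldsymbol N$,*
$$\mathbb E[\log(Z^N/Z)]\le-F^*(\log\boldsymbol N).$$

*Proof.* See Appendix B. ∎

On a line, every antichain is a single node, so $F^*=0$. On a general tree, $F^*(\boldsymbol 0)$ is the error of mean-field variational inference with independent branches. In that case the bound is sharp. Indeed, if $Q$ satisfies (4) with $\boldsymbol R=\boldsymbol 0$, $\pi_v=Q^v$ and $N_v=1$ for all $v$, then the root's particle has law $Q$ and $\mathbb E[\log(Z^N/Z)]=-D(Q\|\mu)$.

To obtain two-sided bounds for an arbitrary target, we replace the averages in (4) by pointwise bounds. For $\boldsymbol L=(L_v)_{v\in\mathbb T}$, let $\mathcal Q(\boldsymbol L)$ be the set of probability densities $Q$ such that $Q^A\le\prod_{v\in A}L_vQ^v$ for every $A$. Let

$$M(\boldsymbol L):=\sup\{c\ge0:\ cQ\le\mu\text{ for some }Q\in\mathcal Q(\boldsymbol L)\},$$

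with $\sup\emptyset:=0$. This is the mass of the largest piece of the target whose branches are independent up to the factors $L_v$.

**Theorem 2** (The best tuning for an arbitrary target). *Let $0<\varepsilon<1$.*

*(a) Under every tuning,*
$$\mathbb P\Big(\frac{Z^N}{Z}>\frac2\varepsilon\,M\Big(\frac{2n}{\varepsilon}\boldsymbol N\Big)\Big)\le\varepsilon.$$

*(b) Suppose that $cQ\le\mu$ with $Q\in\mathcal Q\big(\varepsilon^2\boldsymbol N/(64n^2)\big)$. Under the tuning $\pi_v=\frac12(Q^v+\mu^v)$,*
$$\mathbb P\Big(\frac{Z^N}{Z}<\frac c2\Big)\le\varepsilon.$$

*Proof.* See Appendix B. ∎

Thus the best tuning recovers about $M(\boldsymbol N)Z$, and it does so using the marginals of the maximizing piece. The term $\mu^v$ in (b) only serves to keep the weights positive.

We obtain exact results in the usual high-dimensional setting. Fix $\mu$ and $\pi$, and run the algorithm on $d$ independent copies of the model. The target is then $\mu^{\otimes d}$ and the tuning is $(\pi_v^{\otimes d})_{v\in\mathbb T}$.

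**Assumption 1.** As $d\to\infty$, $d^{-1}\log N_v\to R_v\in(0,\infty)$ for each $v$.

Working from the leaves up, define sets of distributions on $\boldsymbol E_u$ and numbers $f_u$ by

$$\begin{aligned}
\bar{\mathcal K}_u&:=\Big\{Q:\ D(Q^A\|\pi_A)\le\sum_{v\in A}(R_v+f_v)\ \text{ for all }A\subseteq\mathbb T_u\setminus\{u\}\Big\},\\
f_u&:=\inf_{Q\in\bar{\mathcal K}_u}D(Q\|\pi_u),\\
\mathcal K_u&:=\{Q\in\bar{\mathcal K}_u:\ D(Q\|\pi_u)\le R_u+f_u\}.
\end{aligned}$$

At a leaf, $\bar{\mathcal K}_u$ is unconstrained and $f_u=0$. All these sets are convex and closed. We call $Q$ *strictly feasible* for one of them if it satisfies all the defining inequalities strictly. Finally, let

$$F(\pi):=\inf_{Q\in\mathcal K_{\mathfrak r}}D(Q\|\mu).$$

For a function $\varphi$ on $\boldsymbol E_{\mathfrak r}$, write $\varphi_d(x):=d^{-1}\sum_{j=1}^d\varphi(x^j)$ for its average over the copies.

**Theorem 3** (Nested information projections). *Under Assumption 1, $F(\pi)$ and all the $f_u$ are finite. Let $Q^*$ be the information projection of $\mu$ onto $\mathcal K_{\mathfrak r}$. The following limits hold in probability.*

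*(a) $-d^{-1}\log\mathcal Z_u\to f_u$ for each $u$, and $-d^{-1}\log(Z^N/Z)\to F(\pi)$. If $\mu$ is strictly feasible for $\mathcal K_{\mathfrak r}$, then $Z^N/Z\to1$.*

*(b) $\mu^N(\varphi_d)\to Q^*(\varphi)$ for every bounded measurable $\varphi$.*

*(c) Suppose that the target is replaced by the interacting one $\rho=\mu^{\otimes d}e^{d\Phi(\varphi_d)}$, with $\varphi$ bounded, measurable and $\mathbb R^k$-valued, and $\Phi$ continuous. Then*
$$-d^{-1}\log Z^N\to\inf_{Q\in\mathcal K_{\mathfrak r}}\{D(Q\|\mu)-\Phi(Q(\varphi))\}.$$

*Proof.* See Appendix C. ∎

If $\mu\notin\mathcal K_{\mathfrak r}$, the algorithm underestimates $Z$ by an exponential factor, and its normalized estimates converge to those of a different distribution. The terms $f_v$ express the feedback described in the introduction. A node that discovers only a fraction $e^{-df_v}$ of its own auxiliary measure behaves as if it had $e^{df_v}$ times as many particles.

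### 4.1. Methods of proof

Two lemmas, proved in Appendix A, drive the arguments.

The first (Lemma 1) says what the particles can represent. On an antichain, the output is carried by a product of independent finite sets. Its law is therefore dominated by a multiple of a product measure. This gives all our upper bounds on $Z^N$.

The second (Lemma 2) says that anything dominated in this way is in fact found. It extends the coalescent expansion of second moments in [6] from lines to trees. The usual expansion involves the moments of the $\mathcal Z_v$, which are governed by rare events and may be infinite. We avoid them by comparing the algorithm with a fictitious one that skips resampling whenever $\mathcal Z_v$ is unusually large. Only antichains then remain in the expansion, and the typical size of $\mathcal Z_v$ enters in place of its moments.

In high dimension, the two lemmas match on the exponential scale, and Theorem 3 follows by induction up the tree.

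### 4.2. Optimal tunings

We now minimize the exponent $F(\pi)$. Write $F_k^*$ for the function $F^*$ associated with the target $\mu^{\otimes k}$.

**Theorem 4** (Optimal tunings). *Let all the rates be positive.*

*(a) A positive probability density $Q$ belongs to $\mathcal K_{\mathfrak r}$ for some tuning if and only if it satisfies (4). In that case, it does so for the tuning $\pi_v=Q^v$.*

*(b) $\inf_\pi F(\pi)=F^*(\boldsymbol R)$. If $Q$ attains $F^*(\boldsymbol R)$, then the tuning $\pi_v=Q^v$ is optimal and $Q^*=Q$.*

*(c) If the spaces $E_v$ are finite and $N_v=\lfloor e^{dR_v}\rfloor$, then*
$$\lim_{d\to\infty}\frac1d\sup\mathbb E\Big[\log\frac{Z^N}{Z}\Big]=-\inf_{k\ge1}\frac{F_k^*(k\boldsymbol R)}{k},$$
*where the supremum runs over all tunings of $\mu^{\otimes d}$, product or not. The bound in Theorem 1 is then attained up to $o(d)$.*

*Proof.* See Appendix D. ∎

If $\mu$ satisfies (4), the marginal tuning has exponent zero and is optimal. Otherwise, it can be far from optimal, as the following example shows.

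Let $\mathbb T$ consist of a root with no variable and two real-valued leaves. Let $\mu$ be the centred Gaussian with unit variances and correlation $r=\tanh a$, where $a>0$. Its total correlation is $\log\cosh a$. Suppose that the rates of the leaves add up to $R=\log\cosh b$, with $0<b<a$. Set $t:=\tanh b$, and let

$$\Delta:=\log\cosh a-R$$

be the shortfall. Let $G$ be the centred Gaussian with correlation $t$ and variances

$$s^2:=\frac{1-r^2}{1-rt}.$$

**Theorem 5** (A Gaussian pair). *Under Assumption 1, the following hold.*

*(a) The tuning $\pi_v=G^v$ has exponent $F(\pi)=\log\cosh(a-b)\le\Delta$.*

*(b) No sequence of tunings, product or not, does better: $\mathbb P(Z^N/Z\ge e^{-dg})\to0$ for every $g<\log\cosh(a-b)$.*

*(c) The marginal tuning has a strictly larger exponent. If $\Delta\ge\frac12$, its exponent is at least $\frac12e^{2\Delta-1}-\Delta$.*

*Proof.* See Appendix E. ∎

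The optimal proposals are narrower than the marginals. As $R$ grows, their variance $s^2$ increases from the mean-field value $1-r^2$ to the marginal value $1$. A shortfall in particles costs at most linearly under the optimal tuning, and exponentially under the marginal one.

### 4.3. Comparison with ASMC

Merging the nodes on each level of $\mathbb T$ turns DaC-SMC into an ASMC algorithm. For bounded weights, [17, Theorem 9] shows that this never lowers the asymptotic variance. One might therefore expect DaC-SMC to work whenever that ASMC algorithm does. One might also expect extra particles never to hurt, as is the case for $\mathbb E[\log Z^N]$ in importance sampling [5]. Both expectations are false.

We say that an algorithm *succeeds* if $Z^N/Z\to1$ in probability as $d\to\infty$. We say that it *fails* if $d^{-1}\log(Z^N/Z)$ converges in probability to a negative constant.

**Theorem 6.** *There are models and tunings with binary variables and positive weights for which the following hold.*

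*(a) On a line with two nodes, the algorithm succeeds with $N=\lceil e^{0.15d}\rceil$ particles per node and fails with $N^2$.*

*(b) On a root with two leaves, with $N=\lceil e^{0.3d}\rceil$ particles per node, the ASMC analogue succeeds and DaC-SMC fails.*

*Proof.* See Appendix F. ∎

In both examples, an auxiliary distribution overshoots the target. The weaker algorithm never finds the misleading region. The stronger one finds it and spends its resampling step there.

## 5. Discussion

For SMC, the ideal tuning depends only on the target. For DaC-SMC, it also depends on the number of particles, and it comes from the closest distribution that satisfies the dependence constraints (4). In particular, the advice to approximate the target's marginals is sound when the particle budget is large enough for (4) to hold at $Q=\mu$. Below that level, proposals closer to a mean-field fit can do much better. The proofs of Theorems 1 and 2(a) apply to every unbiased resampling scheme, so better resampling cannot remove the constraints. They do not apply to MCMC moves that alter variables passed up from lower nodes.

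We leave three matters open. First, the two halves of Theorem 2 differ by a factor polynomial in $n$ in the particle numbers, and we have not found the best such factor. Second, Theorem 4(c) involves an infimum over block lengths. This cannot simply be dropped, because $F^*$ need not be convex [18]. We do not know whether the infimum always equals the convex envelope of $F^*$. Third, our results characterize the optimal surrogate but do not compute it. As in mean-field inference, that is a nonconvex problem.

## Appendix A. Two lemmas

In this appendix and in Appendix C, $(\zeta,\mathbb S,\mathcal K)$ stands for either $(\xi_u,\mathbb T_u,\mathcal K_u)$ or $(\bar\xi_u,\mathbb T_u\setminus\{u\},\bar{\mathcal K}_u)$. Let $\lambda_v:=\mathbb E[S_v]/N_v$. By (3), this probability measure has a density.

**Lemma 1.** *Let $\sigma\ge0$ be an integrable function on $\boldsymbol E_u$. Let $\mathcal E$ be an event of probability $p>0$ on which $\zeta(\sigma)>0$, and set $Q:=\mathbb E[\sigma\zeta/\zeta(\sigma)\mid\mathcal E]$.*

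*(a) $Q^A\le p^{-1}N_A\lambda_A$ for every $A\subseteq\mathbb S$.*

*(b) If $\zeta(\sigma)\ge w>0$ on $\mathcal E$, then $Q\le\sigma/(pw)$.*

*(c) If $\mathcal Z_v\ge\tau_v>0$ on $\mathcal E$ for all $v\in\mathbb S$, then $Q^A\le p^{-1}(N_A/\tau_A)\pi_A$ for every $A\subseteq\mathbb S$.*

*Proof.* For $v\in\mathbb S$, the measure $\zeta$ is carried by points whose $v$-block is one of the particles of $v$. The $A$-marginal of $\sigma\zeta/\zeta(\sigma)$ is therefore a probability measure carried by the atoms of $S_A$. Each atom has mass at least one, so this marginal is at most $S_A$. The factors of $S_A$ are independent, which gives (a).

Under the hypothesis of (c), $S_v\le(N_v/\tau_v)\pi_v\xi_v$ on $\mathcal E$. Independence and (3) then give (c). For (b), note that $pQ\le\mathbb E[\sigma\zeta]/w$ and use (3). ∎

**Lemma 2.** *Let $\nu\ge0$ be a function on $\boldsymbol E_u$ with finite integral $|\nu|$, and let $\delta>0$ and $\tau_v>0$ for $v\in\mathbb S$. Then*
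$$\mathbb P\big(\big|\zeta(\nu)-|\nu|\big|>\delta\big)\le\sum_{v\in\mathbb S}\mathbb P(\mathcal Z_v>\tau_v)+\frac1{\delta^2}\sum_{A\subseteq\mathbb S}\frac{\tau_A}{N_A}\int\frac{(\nu^A)^2}{\pi_A}\,d\boldsymbol m_A.$$

*Proof.* Consider a modified algorithm, whose outputs we mark with primes. At a node $v\in\mathbb S$ with $\mathcal Z'_v>\tau_v$, it draws no particles and returns $\xi_v':=\bar\xi'_v$. Otherwise, it proceeds as usual. It still satisfies (3). We couple the two algorithms so that they agree when $\mathcal Z_v\le\tau_v$ for all $v\in\mathbb S$.

For an antichain $A\subseteq\mathbb T_v$, possibly empty, define a measure $\Lambda_{v,A}$ on $\boldsymbol E_v\times\boldsymbol E_v$ as follows. The two points share their blocks at the nodes of $A$, and these are integrated against $\boldsymbol m_A/\pi_A$. All their other variables are integrated separately against the reference measures. We claim that

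$$\mathbb E[\xi'_v\otimes\xi'_v]\le\sum_{A\subseteq\mathbb T_v}\frac{\tau_A}{N_A}\Lambda_{v,A},\qquad\mathbb E[\bar\xi'_v\otimes\bar\xi'_v]\le\sum_{A\subseteq\mathbb T_v\setminus\{v\}}\frac{\tau_A}{N_A}\Lambda_{v,A},\tag{5}$$

where both sums include the empty antichain.

The second bound follows by multiplying the first over the children of $v$. This is because the children are independent, and the antichains in $\mathbb T_v\setminus\{v\}$ are exactly the unions of one antichain from each child's subtree.

To deduce the first bound, write $\operatorname{diag}\eta$ for the image of a measure $\eta$ under $x\mapsto(x,x)$. If particles are drawn at $v$, the conditional mean of $\xi'_v\otimes\xi'_v$ given $\bar\xi'_v$ is

$$\Big(1-\frac1{N_v}\Big)\bar\xi'_v\otimes\bar\xi'_v+\frac{\mathcal Z'_v}{N_v}\operatorname{diag}\frac{\bar\xi'_v}{\pi_v},$$

and $\mathcal Z_v'\le\tau_v$. If none are drawn, it is $\bar\xi'_v\otimes\bar\xi'_v$. In both cases, it is at most

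$$\bar\xi'_v\otimes\bar\xi'_v+\frac{\tau_v}{N_v}\operatorname{diag}\frac{\bar\xi'_v}{\pi_v}.$$

By (3), the last term has mean $(\tau_v/N_v)\Lambda_{v,\{v\}}$. This proves (5) by induction.

Now integrate $\nu\otimes\nu$ against (5). The empty antichain contributes $|\nu|^2$, which is the squared mean of $\zeta'(\nu)$. The other terms therefore bound its variance. Chebyshev's inequality and the coupling complete the proof. ∎

## Appendix B. Proofs of Theorems 1 and 2

Throughout, $W:=Z^N/Z=\xi_{\mathfrak r}(\mu)$.

*Proof of Theorem 1.* Let $Q:=\mathbb E[\mu^N]$. By (3), $Q$ has the same null sets as $\boldsymbol m_{\mathfrak r}$, so it has a positive density. Lemma 1(a) with $p=1$ gives $Q^A\le N_A\lambda_A$. Hence, by (1), $\mathrm{TC}_A(Q)\le\log N_A$ for every $A$.

It remains to compare $\mathbb E[\log W]$ with $D(Q\|\mu)$, which is a standard step [23]. For bounded measurable $g$, Jensen's inequality, applied twice, and (3) give

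$$\mathbb E[\log W]+Q(g)\le\mathbb E\big[\log\big(W\mu^N(e^g)\big)\big]\le\log\mu(e^g).$$

Optimizing over $g$ with the Donsker–Varadhan formula yields $\mathbb E[\log W]\le-D(Q\|\mu)\le-F^*(\log\boldsymbol N)$. ∎

For Theorem 2, we need to replace the measures $\lambda_v$ by marginals.

**Lemma 3.** *Let $Q$ and $(\lambda_v)_{v\in\mathbb T}$ be probability densities with $Q^A\le L_A\lambda_A$ for every $A$. Then some $Q'\in\mathcal Q(2n\boldsymbol L)$ satisfies $Q'\le2Q$.*

*Proof.* Let $v_1,v_2,\dots$ cycle through the nodes. Starting from $\nu_0:=Q$, set

$$B_k:=\Big\{y\in\boldsymbol E_{v_k}:\ 0<\nu_{k-1}^{v_k}(y)<\frac{\lambda_{v_k}(y)}{2n}\Big\},$$

and obtain $\nu_k$ from $\nu_{k-1}$ by deleting the points whose $v_k$-block lies in $B_k$.

Step $k$ removes mass at most $\lambda_{v_k}(B_k)/(2n)$. After it, the marginal at $v_k$ vanishes on $B_k$, so the sets $B_k$ associated with any one node are disjoint. The decreasing limit $\nu$ therefore has mass $s\in[\frac12,1]$.

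For almost every $y$ with $\nu^v(y)>0$, the point $y$ was never deleted. By dominated convergence, $\nu^v(y)\ge\lambda_v(y)/(2n)$. Since $\nu^A$ vanishes almost everywhere on the set where some $\nu^v$ with $v\in A$ does, it follows that

$$\nu^A\le\prod_{v\in A}2nL_v\nu^v.$$

Take $Q':=\nu/s$. Normalizing multiplies the right-hand side by $s^{|A|-1}\le1$, so $Q'\in\mathcal Q(2n\boldsymbol L)$. ∎

*Proof of Theorem 2.* (a) Suppose that $w>0$ and $\mathbb P(W\ge w)\ge\varepsilon$. Apply Lemma 1(a,b) to this event, with $\sigma=\mu$. We obtain $Q$ such that

$$Q\le\frac{\mu}{\varepsilon w},\qquad Q^A\le\prod_{v\in A}\frac{N_v}{\varepsilon}\lambda_v\quad\text{for every }A.$$

Lemma 3 then gives $M(2n\boldsymbol N/\varepsilon)\ge\varepsilon w/2$. Hence $\mathbb P(W\ge w)<\varepsilon$ for every $w>(2/\varepsilon)M(2n\boldsymbol N/\varepsilon)$, which proves (a).

(b) Let $L_v:=\varepsilon^2N_v/(64n^2)$ and $\tau_v:=2n/\varepsilon$. Since $Q^v\le2\pi_v$, we have $\int(Q^A)^2/\pi_A\,d\boldsymbol m_A\le\prod_{v\in A}2L_v$. Apply Lemma 2 with $\nu=Q$ and $\delta=\frac12$. By Markov's inequality and (3), its first sum is at most $\varepsilon/2$. Its second term is at most

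$$4\Big[\prod_{v\in\mathbb T}\Big(1+\frac{2L_v\tau_v}{N_v}\Big)-1\Big]\le4\big(e^{\varepsilon/16}-1\big)\le\frac\varepsilon2.$$

So $\xi_{\mathfrak r}(Q)\ge\frac12$ with probability at least $1-\varepsilon$. Finally, $W\ge c\,\xi_{\mathfrak r}(Q)$. ∎

## Appendix C. Proof of Theorem 3

Throughout, $\sigma$ is a positive probability density on $\boldsymbol E_u$.

**Lemma 4.** *There is a positive density $Q_\circ$ that is strictly feasible for $\mathcal K$ and satisfies $D(Q_\circ\|\sigma)<\infty$. In particular, $f_u$ and $F(\pi)$ are finite.*

*Proof.* We first show that it suffices to find any strictly feasible density $Q$. Let $Q_k$ be $Q$ conditioned on the set $\{Q\le k\sigma\}$, whose probability $p_k$ tends to one. Then $D(Q_k\|\sigma)<\infty$. For any mixture $P=pP_1+(1-p)P_2$, the bounds $P_1\le P/p$ and $P_2\le P/(1-p)$ give

$$pD(P_1\|\pi_A)+(1-p)D(P_2\|\pi_A)\le D(P\|\pi_A)+h(p),$$

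where $h$ is the binary entropy. Hence $p_kD(Q_k^A\|\pi_A)\le D(Q^A\|\pi_A)+h(p_k)$, and $Q_k$ is strictly feasible for large $k$.

To obtain positivity, choose for each $A\subseteq\mathbb S$ a positive density on $\boldsymbol E_u$ with $A$-marginal $\pi_A$. Let $\kappa$ be the normalized pointwise minimum of these densities and $\sigma$. Then $D(\kappa\|\sigma)$ and all the $D(\kappa^A\|\pi_A)$ are finite. By convexity, mixing a small amount of $\kappa$ into $Q_k$ gives $Q_\circ$.

We now construct strictly feasible densities by induction. Take one for $\mathcal K_v$ at each child $v$ of $u$, and multiply them together with any density on $E_u$. Relative entropy adds over products, so the result is strictly feasible for $\bar{\mathcal K}_u$. The argument above, with $\sigma=\pi_u$, gives a strictly feasible $Q_\circ$ with $D(Q_\circ\|\pi_u)<\infty$. Thus $f_u<\infty$.

Since $R_u>0$, some $Q\in\bar{\mathcal K}_u$ has $D(Q\|\pi_u)<R_u+f_u$. Mixing in a small amount of $Q_\circ$ gives a density that is strictly feasible for $\mathcal K_u$. ∎

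In the next two lemmas, the algorithm is run in dimension $d$, and we assume that

$$-d^{-1}\log\mathcal Z_v\to f_v\quad\text{in probability, for all }v\in\mathbb S.\tag{6}$$

**Lemma 5.** *Assume (6). If the density $Q$ is strictly feasible for $\mathcal K$ and $Q^{\otimes d}(B_d)\to1$, then $\zeta(Q^{\otimes d}1_{B_d})\to1$ in probability.*

*Proof.* Write $D_A:=D(Q^A\|\pi_A)$. Choose $\eta>0$ such that

$$D_A+(n+2)\eta\le\sum_{v\in A}(R_v+f_v)\quad\text{for all }A\subseteq\mathbb S.$$

Let $T_d$ be the set on which $(Q^A)^{\otimes d}\le e^{d(D_A+\eta)}\pi_A^{\otimes d}$ for all these $A$. By the law of large numbers, $Q^{\otimes d}(T_d)\to1$. The function $\nu:=Q^{\otimes d}1_{T_d}$ satisfies $\nu^A\le e^{d(D_A+\eta)}\pi_A^{\otimes d}$.

Apply Lemma 2 with $\tau_v:=e^{-d(f_v-\eta)}$. Its first sum tends to zero by (6), and each term of its second sum is at most $e^{-d\eta+o(d)}$. Hence $\zeta(\nu)\to1$ in probability. By (3), replacing $T_d$ with $B_d$ changes $\zeta(\nu)$ by an amount whose mean absolute value tends to zero. ∎

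**Lemma 6.** *Assume (6), and let $C_d\subseteq\boldsymbol E_u^d$ be measurable. Suppose that, along a subsequence, there are events $\mathcal E_d$ with probability bounded away from zero on which*
$$\zeta(\sigma^{\otimes d}1_{C_d})\ge e^{-dg-o(d)},$$
*the $o(d)$ term being deterministic. Let $\hat\sigma_d$ be the normalization of $\sigma^{\otimes d}1_{C_d}\zeta$. Then, along that subsequence, there are events $\mathcal E_d'\subseteq\mathcal E_d$ and distributions $\tilde Q_d\in\mathcal K$ such that*
$$D(\tilde Q_d\|\sigma)\le g+o(1),\qquad\tilde Q_d(\varphi)=\mathbb E[\hat\sigma_d(\varphi_d)\mid\mathcal E_d']+o(1)$$
*for every bounded measurable $\varphi$.*

*Proof.* By (6), there are $\eta_d\to0$ such that, with probability tending to one, $\mathcal Z_v\ge e^{-d(f_v+\eta_d)}$ for all $v\in\mathbb S$. Let $\mathcal E_d'$ be the intersection of this event with $\mathcal E_d$, and let $Q_d:=\mathbb E[\hat\sigma_d\mid\mathcal E_d']$. Lemma 1(b,c) gives

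$$D(Q_d\|\sigma^{\otimes d})\le dg+o(d),\qquad D(Q_d^A\|\pi_A^{\otimes d})\le d\sum_{v\in A}(R_v+f_v)+o(d).$$

Let $\bar Q_d$ be the average of the marginals of $Q_d$ on the $d$ copies, so that $\bar Q_d(\varphi)=Q_d(\varphi_d)$. By (1) and convexity,

$$D(\bar Q_d\|\sigma)\le g+o(1),\qquad D(\bar Q_d^A\|\pi_A)\le\sum_{v\in A}(R_v+f_v)+o(1).$$

Set $\tilde Q_d:=(1-\theta_d)\bar Q_d+\theta_dQ_\circ$, with $Q_\circ$ as in Lemma 4. If $\theta_d\to0$ slowly enough, then $\tilde Q_d\in\mathcal K$ for large $d$, and both claims follow. ∎

*Proof of Theorem 3.* Let $\varphi$ and $\Phi$ be as in (c), with $\varphi$ now defined on $\boldsymbol E_u$. Set

$$\Psi_d:=\sigma^{\otimes d}e^{d\Phi(\varphi_d)},\qquad\ell:=\inf_{Q\in\mathcal K}\{D(Q\|\sigma)-\Phi(Q(\varphi))\}.$$

We show that (6) implies

$$-d^{-1}\log\zeta(\Psi_d)\to\ell\quad\text{in probability}.\tag{7}$$

Fix $\eta>0$. Mixing a near-minimizer with $Q_\circ$, we find a strictly feasible density $Q$ with $D(Q\|\sigma)-\Phi(Q(\varphi))<\ell+\eta$. By the law of large numbers, $\Psi_d\ge e^{-d(\ell+\eta)}Q^{\otimes d}$ on sets whose $Q^{\otimes d}$-probability tends to one. Lemma 5 then shows that $\zeta(\Psi_d)\ge\frac12e^{-d(\ell+\eta)}$ with probability tending to one.

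For the other direction, suppose that $\mathbb P(\zeta(\Psi_d)\ge e^{-d(\ell-2\eta)})$ does not tend to zero. Cover the convex hull of the range of $\varphi$ by $J$ closed cubes, on each of which $\Phi$ varies by at most $\eta$. Along a subsequence, some fixed cube $C$ satisfies

$$\zeta\big(\sigma^{\otimes d}1_{\{\varphi_d\in C\}}\big)\ge J^{-1}\exp\big(-d(\ell-2\eta+\max_C\Phi)\big)$$

with probability bounded away from zero. Apply Lemma 6. Because $C$ is convex, $\tilde Q_d(\varphi)$ lies within $o(1)$ of $C$. Hence

$$D(\tilde Q_d\|\sigma)-\Phi(\tilde Q_d(\varphi))\le\ell-\eta+o(1),$$

which contradicts the definition of $\ell$. This proves (7).

Now take $\zeta=\bar\xi_u$, $\sigma=\pi_u$ and $\Phi=0$. Then (7) says that the limit in (6) holds at $u$ if it holds at all the nodes below $u$. By induction, it holds everywhere. Taking $\zeta=\xi_{\mathfrak r}$ and $\sigma=\mu$ gives (c), and the limit of $d^{-1}\log(Z^N/Z)$ in (a). The last claim of (a) is Lemma 5 with $Q=\mu$.

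For (b), suppose that $\mathbb P(\mu^N(\varphi_d)>Q^*(\varphi)+\delta)$ does not tend to zero for some $\delta>0$. By (a), we may intersect this event with one of the form $\{Z^N/Z\ge e^{-dF(\pi)-o(d)}\}$ whose probability tends to one. Lemma 6, with $C_d$ the whole space, gives $\tilde Q_d\in\mathcal K_{\mathfrak r}$ such that

$$D(\tilde Q_d\|\mu)\le F(\pi)+o(1),\qquad\tilde Q_d(\varphi)\ge Q^*(\varphi)+\delta-o(1).$$

By (2) and Pinsker's inequality, the first bound forces $\tilde Q_d\to Q^*$ in total variation. This contradicts the second. The same argument applies to $-\varphi$. ∎

## Appendix D. Proof of Theorem 4

(a) Let $Q\in\mathcal K_{\mathfrak r}$. For each $v$, its marginal $Q^v$ belongs to $\bar{\mathcal K}_v$, so $D(Q^v\|\pi_v)\ge f_v$. By (1),

$$\mathrm{TC}_A(Q)=D(Q^A\|\pi_A)-\sum_{v\in A}D(Q^v\|\pi_v)\le\sum_{v\in A}R_v.$$

Conversely, suppose that $Q$ satisfies (4) and $\pi_v=Q^v$. Then $D(Q^A\|\pi_A)=\mathrm{TC}_A(Q)$. Since every $f_v$ is nonnegative, $Q\in\mathcal K_{\mathfrak r}$.

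(b) Fix a tuning, and let $Q_\circ$ be given by Lemma 4 with $\sigma=\mu$. For $0<\theta<1$, the density $(1-\theta)Q^*+\theta Q_\circ$ is positive and belongs to $\mathcal K_{\mathfrak r}$. By (a) and convexity,

$$F^*(\boldsymbol R)\le(1-\theta)F(\pi)+\theta D(Q_\circ\|\mu).$$

Letting $\theta\to0$ gives $F^*(\boldsymbol R)\le F(\pi)$. Conversely, if $Q$ is positive and satisfies (4), then (a) shows that the tuning $\pi_v=Q^v$ has $F(\pi)\le D(Q\|\mu)$. The last claim follows from the uniqueness of the information projection.

(c) Write $F^\infty$ for the infimum over $k$. Theorem 1 and the monotonicity of $F_d^*$ give

$$\sup\mathbb E[\log(Z^N/Z)]\le-F_d^*(\log\boldsymbol N)\le-F_d^*(d\boldsymbol R)\le-dF^\infty.\tag{8}$$

For the reverse bound, fix $k$ and a tuning $\pi$ of $\mu^{\otimes k}$, and let $F(\pi)$ be its exponent at the rates $k\boldsymbol R$. Use $\pi$ on $\lfloor d/k\rfloor$ groups of $k$ copies, and use uniform distributions on the remaining copies. The remaining copies do not affect the resampling probabilities, and they change $Z^N/Z$ by a bounded factor. Applying Theorem 3 along each residue class of $d$ modulo $k$, we obtain

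$$d^{-1}\log(Z^N/Z)\to-F(\pi)/k\quad\text{in probability}.$$

The spaces are finite, so all weights lie between $e^{-Cd}$ and $e^{Cd}$ for some $C$. Hence $d^{-1}\log(Z^N/Z)$ is bounded, and its mean converges too. Optimizing over $\pi$ by (b), and then over $k$, shows that the left-hand side of (8) is at least $-dF^\infty-o(d)$. All the terms in (8) therefore agree up to $o(d)$. ∎

## Appendix E. Proof of Theorem 5

Label the leaves $1$ and $2$, and write $\mathrm{TC}$ for $\mathrm{TC}_{\{1,2\}}$. Direct computation gives

$$\mathrm{TC}(G)=R,\qquad D(G\|\mu)=\log\frac{1-rt}{\sqrt{(1-r^2)(1-t^2)}}=\log\cosh(a-b)=:F_0.$$

Since $\cosh a\ge\cosh b\cosh(a-b)$, we have $F_0\le\Delta$. Set

$$\alpha:=\frac{t(1-rt)}{r(1-t^2)}\in(0,1),\qquad\beta:=(1-\alpha)(1+t)=\frac{r-t}{r(1-t)}<1.$$

The covariance matrices satisfy $\Sigma_G^{-1}=\alpha\Sigma_\mu^{-1}+(1-\alpha)s^{-2}I$, so $G\propto\mu^\alpha(G^1G^2)^{1-\alpha}$.

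Let $G_d:=G^{\otimes d}$, and let $Q$ be any distribution with $D(Q\|\mu^{\otimes d})<\infty$. Such a $Q$ has finite second moments, so its relative entropy with respect to every nondegenerate Gaussian is finite. The relation above gives

$$\alpha D(Q\|\mu^{\otimes d})+(1-\alpha)D(Q\|G_d^1\times G_d^2)=D(Q\|G_d)+d\big(\alpha F_0+(1-\alpha)R\big),\tag{9}$$

where the constant is identified by taking $Q=G_d$.

Nelson's hypercontractive inequality [24] states that, in any dimension,

$$G_d(g_1\otimes g_2)\le\|g_1\|_{L^{1+t}(G_d^1)}\|g_2\|_{L^{1+t}(G_d^2)}.$$

Take $g_i:=(Q^i/G_d^i)^{1/(1+t)}$, for which the right-hand side equals one. The inequality $Q(\log g)\le D(Q\|G_d)+\log G_d(g)$, with $g=g_1\otimes g_2$, then yields

$$D(Q^1\|G_d^1)+D(Q^2\|G_d^2)\le(1+t)D(Q\|G_d).$$

Combining this with (1) and (9), we obtain

$$\alpha\big(D(Q\|\mu^{\otimes d})-dF_0\big)+(1-\alpha)\big(\mathrm{TC}(Q)-dR\big)\ge(1-\beta)D(Q\|G_d).\tag{10}$$

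(a) With $d=1$, (10) shows that $G$ is the unique minimizer of $D(Q\|\mu)$ subject to $\mathrm{TC}(Q)\le R$. The claim follows from Theorem 4(b).

(b) Suppose that $\mathbb P(Z^N/Z\ge e^{-dg})$ is bounded away from zero along a subsequence. Lemma 1(a,b) and (1) give distributions $Q_d$ with

$$D(Q_d\|\mu^{\otimes d})\le dg+O(1),\qquad\mathrm{TC}(Q_d)\le dR+o(d).$$

By (10), $g\ge F_0$.

(c) Under the marginal tuning, $Q^*$ satisfies $D(Q^*\|\mu^1\times\mu^2)\le R$, and hence $\mathrm{TC}(Q^*)\le R$. On the other hand, since $s^2<1$,

$$D(G\|\mu^1\times\mu^2)=R+2D(G^1\|\mu^1)>R.$$

Thus $Q^*\ne G$, and (10) gives $D(Q^*\|\mu)>F_0$.

For the quantitative bound, let $Y:=(x_1-x_2)/\sqrt2$ and $z:=Q^*(Y^2)$. The variable $Y$ has variance $1$ under $\mu^1\times\mu^2$ and variance $1-r$ under $\mu$. Put $\psi(y):=\frac12(y-1-\log y)$. Data processing and the maximum entropy property of the Gaussian give

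$$\psi(z)\le R,\qquad D(Q^*\|\mu)\ge\psi\Big(\frac z{1-r}\Big).$$

The first inequality implies $z\ge e^{-2R-1}$. Also, $1-r\le1-r^2=e^{-2(R+\Delta)}$. Hence $z/(1-r)\ge e^{2\Delta-1}\ge1$. As $\psi$ is increasing on $[1,\infty)$,

$$D(Q^*\|\mu)\ge\psi(e^{2\Delta-1})=\tfrac12e^{2\Delta-1}-\Delta.\qquad∎$$

## Appendix F. Proof of Theorem 6

Write $\mathrm B(q)$ for the Bernoulli distribution with mean $q$, and set

$$k(q):=D(\mathrm B(q)\|\mathrm B(0.25)),\qquad l(q):=D(\mathrm B(q)\|\mathrm B(0.99)).$$

Both functions are convex, with $k'(0.5)=\log3$ and $l'(0.5)=-\log99$. Numerically,

$$k(0.5)=0.1438\ldots,\qquad k(0.6)=0.2738\ldots,\qquad l(0.5)-l(0.6)=0.4393\ldots$$

(a) Take a binary leaf below a root with no variable. Let $\mu=\mathrm B(0.5)$, and let the tuning be $\mathrm B(0.25)$ at the leaf and $\mathrm B(0.99)$ at the root. At the common rate $R$,

$$f_{\mathfrak r}=\min\{l(q):k(q)\le R\},$$

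and $\mu\in\mathcal K_{\mathfrak r}$ if and only if $k(0.5)\le R$ and $l(0.5)-f_{\mathfrak r}\le R$.

Let $R=0.15$. By convexity of $k$, the bound $k(q)\le R$ implies $q\le0.506$. By convexity of $l$, it follows that

$$l(0.5)-f_{\mathfrak r}\le0.006\log99<0.03.$$

Hence $\mu$ is strictly feasible, and the algorithm succeeds by Theorem 3(a).

Let $R=0.3$. Now $q=0.6$ is allowed, so $l(0.5)-f_{\mathfrak r}>0.43>R$. Hence $\mu\notin\mathcal K_{\mathfrak r}$. The infimum defining $F(\pi)$ is attained, so $F(\pi)>0$ and the algorithm fails.

(b) Take two binary leaves, each with tuning $\mathrm B(0.25)$, below a root with no variable. Let $\pi_{\mathfrak r}=\mathrm B(0.99)^{\otimes2}$ and $\mu=\mathrm B(0.5)^{\otimes2}$.

The ASMC analogue merges the two leaves. It is the model of (a) in dimension $2d$ with $\lceil e^{0.15\cdot2d}\rceil$ particles, so it succeeds.

For DaC-SMC, all the rates equal $0.3$, and $\mathrm B(0.6)^{\otimes2}\in\bar{\mathcal K}_{\mathfrak r}$. Thus

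$$D(\mu\|\pi_{\mathfrak r})-f_{\mathfrak r}\ge2\big(l(0.5)-l(0.6)\big)>0.3.$$

Hence $\mu\notin\mathcal K_{\mathfrak r}$, and DaC-SMC fails. ∎
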